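# Training Two-Layer Networks Beyond ReLU is Consistent Unless They Are Too Wide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmüller and Steinwart (2022) showed that gradient descent on two-layer (Leaky)ReLU networks with He initialization is not universally consistent. In their analysis, the output weights learn about $m$ times faster than the biases, where $m$ is the width. We ask whether this gap limits the width at which a network can learn from $n$ samples. For the other common activation functions, we prove that the same training, with early stopping and clipping, is universally consistent in every dimension $d$ if $m\to\infty$ and $m=o(n^{1+3/d})$. Whether $m$ may be arbitrarily large depends on a parity property of the activation. For ELU or ReLU6, it may, provided that the inputs have no atom at the origin. For tanh or GELU, every polynomial width is consistent, but sufficiently wide networks fail under every stopping rule, even without label noise. For hard-tanh or hard-swish and $d\ge2$, the transition occurs exactly at the exponent $1+3/d$.

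## 1 Introduction

Width is usually regarded as harmless in neural network (NN) training: it makes optimization easier, and early stopping is expected to prevent overfitting. We test this view against the most basic statistical requirement on a learning method.

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\mathbb R$ with bounded support. The empirical and population risks are
$$R_D(f)=\frac1{2n}\sum_{j=1}^n(y_j-f(x_j))^2,\qquad R_P(f)=\frac12\,\mathbb E(Y-f(X))^2 .$$
The function $f^*(x)=\mathbb E(Y\mid X=x)$ attains the minimal risk $R_P^*$. A learning method is *consistent* for $P$ if the risk of its output tends to $R_P^*$ in probability. It is *universally consistent* if this holds for every bounded $P$.

Holzmüller and Steinwart (2022), cited below as HS, proved that gradient descent (GD) from the initialization of He et al. (2015) is not universally consistent for two-layer (Leaky)ReLU networks. They name a change of activation as one of several remedies of unknown effect. Their proof also exhibits two learning speeds: slopes are fitted at rate $\Theta(m)$ and intercepts at rate $\Theta(1)$. This gap does not depend on the ReLU, and it grows with the width. Our question is therefore:

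*Can a network be too wide to be consistent, even if it is stopped at the best possible time?*

### 1.1 Contribution

We sort activation functions into three types, according to how many of their even and odd parts are non-affine on $(0,\infty)$. The type decides the answer.

| Type | Examples | Consistent for | Inconsistent under every stopping rule for |
|---|---|---|---|
| 0 | ReLU, Leaky ReLU | | $m\le n^{1-\varepsilon}$ (HS) |
| 1, hard | hard-tanh, hard-sigmoid, hard-swish | $m=o(n^{1+3/d})$ | $m\ge n^{1+3/d+\varepsilon}$, if $d\ge2$ |
| 1, smooth | tanh, sigmoid, softplus, GELU, SiLU | all polynomial $m$ | all sufficiently large $m$ |
| 2 | ELU, SELU, Mish, ReLU6 | $m=o(n^{1+3/d})$; all $m$ if $P(X=0)=0$ | |

Here $m=m_n\to\infty$, all parameters are trained, and there is no penalty. The positive results cover both under-parameterized and over-parameterized networks. They show that the failure found by HS is special to activations whose only nonlinearity is a kink at zero. The negative results describe a second failure, in which GD does reach a global minimum of the training loss.

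### 1.2 Related Work

Existing consistency theorems for NNs trained by GD use other training configurations. Ji et al. (2021) prove consistency of early stopping for ReLU classifiers with a fixed output layer and random biases. Drews and Kohler (2022) allow unbounded distributions, but use the logistic activation, a parallel architecture, a penalty, and a specially designed initialization. We know of no earlier universal consistency theorem for plain GD from He initialization with zero biases.

Several works study the neural tangent kernel (NTK). Carvalho et al. (2024) prove its positivity for non-polynomial activations, given random biases or pairwise non-proportional inputs. On spheres, Basri et al. (2019) show that bias-free ReLU networks miss odd frequencies and that trainable biases restore them. Holzmüller and Schölpple (2025) describe such kernels for general activations, including zero-initialized biases. These results concern scalings in which the biases contribute a fixed share of the kernel. In the standard parameterization, the output layer dominates (Sohl-Dickstein et al., 2020), which Nguyen (2021) uses to prove convergence of the training loss. Parity classes of activations also appear in work on parameter symmetries (Theiss et al., 2026).

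Rakhlin and Zhai (2019) and Haas et al. (2023) prove inconsistency of kernel methods and wide networks that overfit noisy labels. Our counterexample has no noise, and it applies to every iterate.

Section 2 fixes the setting, and Section 3 explains the mechanism informally. Sections 4 and 5 state the results. Section 6 outlines the proofs and credits the techniques they use, and Section 7 lists open questions. Complete proofs are in the appendix.

## 2 Network Architecture and Training

**Definition 1 (Activations).** An *activation* is a Lipschitz function $\varphi:\mathbb R\to\mathbb R$ whose distributional second derivative is a finite signed measure. We fix a function $\psi$ such that $\psi(t)$ lies between the one-sided derivatives of $\varphi$ at $t$. A point where these differ is a *corner*. Put
$$\varphi_{\rm e}(t)=\tfrac12(\varphi(t)+\varphi(-t)),\qquad \varphi_{\rm o}(t)=\tfrac12(\varphi(t)-\varphi(-t)).$$
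Such a part is *curved* if it is not affine on $(0,\infty)$. The *type* of $\varphi$ is its number of curved parts. We call $\varphi$ *hard* if it has type 1, consists of finitely many polynomial pieces, and has a corner at some $t\neq0$.

Thus type 0 means that $\varphi$ is affine on both half-lines. The network is
$$f_W(x)=c+\sum_{i=1}^m w_i\,\varphi(a_i\cdot x+b_i),\qquad a_i\in\mathbb R^d,\quad b_i,w_i,c\in\mathbb R .$$

**Assumption 2 (Initialization).** We have $b_{i,0}=c_0=0$. The weights $a_{i,0}\sim\nu:=\mathcal N(0,\frac2dI_d)$ and $w_{i,0}\sim\mathcal N(0,\frac2m)$ are independent of each other and of the data.

**Assumption 3 (Training).** The iterates are $W_{k+1}=W_k-h\nabla_WR_D(f_{W_k})$, where $\psi$ is used as the derivative of $\varphi$. The width $m=m_n$ and the step size $h=h_n>0$ satisfy $m_n\to\infty$ and $h_nm_n\to0$. We write $f_k=f_{W_k}$.

This step size condition is the one in the inconsistency corollaries of HS.

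**Definition 4 (Early stopping).** Let $[f]_M$ denote $f$ clipped to $[-M,M]$, and put $M=1+\max_j|y_j|$. The *checkpoints* are the indices
$$\lceil j/(mh)\rceil\quad\text{and}\quad\lceil j/(nh)\rceil,\qquad j=1,\dots,n^2 .$$
*Early-stopped GD* returns the function $[f_k]_M$ that, among all checkpoints $k$, has the least empirical risk on an independent validation sample of size $n$.

## 3 A Closer Look at the Two Learning Speeds

This section is informal. Measure time by $t=kh$. At initialization, the NTK is approximately
$$m\int\varphi(a\cdot x)\varphi(a\cdot x')\,d\nu(a)\;+\;2(1+x\cdot x')\int\psi(a\cdot x)\psi(a\cdot x')\,d\nu(a)\;+\;1 .$$
The first term comes from the output weights and acts at times of order $1/m$. The other terms act at times of order one.

Suppose that $\varphi$ is odd. Since the biases start at zero, the fast term produces only odd functions. The even part of $f^*$ has to wait for the biases. However, a sample from a density contains no antipodal pair, so odd functions can fit its labels exactly. If they do so in time $o(1)$, the residual disappears before the biases move. The even part is then never learned.

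For a hard activation, fitting a label at distance $r$ from the other samples costs a squared parameter norm of about $r^{-3}/m$. The typical distance is $n^{-1/d}$, so fitting all labels costs about $n^{1+3/d}/m$. Learning the even part through the biases has a cost of order one. This suggests a transition at $m\approx n^{1+3/d}$.

For type 2, the fast term produces both parities, and there is no such competition.

## 4 Main Result

**Theorem 5.** *Let $\varphi$ have type 1 or 2, let Assumptions 2 and 3 hold, and let $P$ be bounded. If $\varphi$ has type 1 and a corner at $0$, assume also that $P(X=0)=0$. Then early-stopped GD is consistent for $P$ in each of the following cases:*

*(a) $m_n=o(n^{1+3/d})$.*

*(b) $\varphi$ is smooth, each of its derivatives of order at least one is bounded, and $m_n$ grows at most polynomially.*

*(c) $\varphi$ has type 2 and $P(X=0)=0$, with no upper bound on $m_n$.*

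None of the type 1 activations in the table has a corner at $0$. Hence (a) gives universal consistency for every listed activation of type 1 or 2. The width may diverge arbitrarily slowly.

**Remark 6.** Early stopping and clipping do not help the ReLU. HS consider a six-point distribution whose labels at $x=1,2,3$ are $1,-2,1$. For $m_n\le n^{1-\varepsilon}$, their results show that with probability tending to one, all iterates are affine on $[1,\infty)$. A clipped affine function is monotone, so its risk stays bounded away from $R_P^*=0$.

## 5 Over-parameterization and Inconsistency

For type 1, some upper bound on the width is necessary. Put
$$\gamma_1=5,\qquad \gamma_d=1+3/d\quad(d\ge2).$$

**Theorem 7.** *Let $\varphi$ have type 1. There are a ball $\mathbb B\subset\mathbb R^d$ with center $e_1$ and radius at most $1/4$, a constant $\varepsilon_0>0$, and a sequence $(m_n^*)$ with the following property. Let $X$ be uniform on $\mathbb B\cup(-\mathbb B)$ and let $Y=|X|^2\,\mathbf 1_{\mathbb B}(X)$, so that $R_P^*=0$. If Assumptions 2 and 3 hold and $m_n\ge m_n^*$, then with probability tending to one,*

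*(i) $R_D(f_k)\to0$ as $k\to\infty$, and*

*(ii) $R_P(f_k)\ge\varepsilon_0$ and $R_P([f_k]_M)\ge\varepsilon_0$ for all $k\ge0$.*

*If $\varphi$ is hard, one can take $m_n^*=n^\gamma$ for any $\gamma>\gamma_d$.*

Statement (ii) also rules out stopping rules that know $P$. Combining the two theorems gives the critical exponent.

**Corollary 8.** *Let $d\ge2$, let $\varphi$ be hard and differentiable at $0$, and let Assumptions 2 and 3 hold with $m_n=\lceil n^\gamma\rceil$. If $0<\gamma<1+3/d$, early-stopped GD is universally consistent. If $\gamma>1+3/d$, no stopping rule makes GD universally consistent.*

**Example 9.** For $d=30$, hard-swish networks of width $n^{1.09}$ are universally consistent, while those of width $n^{1.11}$ are not. More generally, every width $n^{1+\varepsilon}$ fails for hard activations once $d$ is large enough.

## 6 Proof Idea

For Theorem 5, we show that some iterate within bounded distance of $W_0$ has training risk at most $R_P^*+\varepsilon$, and that all networks within this distance generalize.

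The first ingredient is that the dilations of $\varphi$ and $\psi$, together with the constants, span a dense space. We use annihilating measures and Fourier transforms, as Hornik (1991) does, with dilations in place of translations. A comparison inequality of the kind used by Ji et al. (2021) then reduces the optimization problem to bounding the accumulated correlation between the residual and these features.

The difficulty is that the biases act on a time scale on which the network is not close to its linearization. Each $w_i$ changes by an amount comparable to its size, and the gradient of $b_i$ is proportional to $w_i$. We group neurons with similar $a_{i,0}$ and project their output weights and biases onto their initial output weights. The fast dynamics is negligible in these projections. What remains is a hyperbolic rotation, as in diagonal linear networks (Woodworth et al., 2020) and in line with the invariant $a_i^2+b_i^2-w_i^2$ noted by HS. A large accumulated correlation would make $|w|$ exponentially large, whereas $|w|^2$ grows at most linearly in time. For generalization, we use a piecewise polynomial approximation, as do Drews and Kohler (2022), and bound the Gaussian complexity of the remainder.

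For Theorem 7, we bound the gradient from below by the $\ell^1$ norm of the residual. This avoids the least eigenvalue of the Gram matrix, which is governed by the closest pair of samples. The bound combines Fourier slices (compare Ongie et al., 2020) with bump functions at nearest-neighbor scales (compare Rakhlin and Zhai, 2019). Our bumps must have their spectrum in a cone, since kinks with bounded weights stay away from the origin. A logarithmic path length estimate, modeled on the quadratic case of Gupta et al. (2021), then shows that the hidden layer hardly moves at any time.

## 7 Conclusion

With zero initial biases, the even and odd parts of the activation determine whether width can destroy consistency. For hard activations and $d\ge2$, the critical width is $n^{1+3/d+o(1)}$.

Several cases remain open. For $d=1$, our bounds leave the exponents between $4$ and $5$ undecided. For smooth activations of type 1, the sequence $m_n^*$ is not polynomially bounded, but we have not determined its growth. Theorem 5 does not cover an atom at the origin when a type 1 activation has a corner there. All results are asymptotic, and we make no claim about the sample sizes at which the transition becomes visible.

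## Appendix A. Notation and Basic Estimates

Write $z=(x,1)$, $u_i=(a_i,b_i)$ and $U=(u_1,\dots,u_m)$. Euclidean and Frobenius norms are denoted by $|\cdot|$. For functions on the sample, we use
$$\langle g,g'\rangle=\frac1n\sum_jg_jg'_j,\qquad \|g\|^2=\langle g,g\rangle,\qquad\|g\|_1=\frac1n\sum_j|g_j|,\qquad\|g\|_\infty=\max_j|g_j| .$$
Fix $B$ with $|z|\le B$ almost surely, and let $\bar y=\operatorname{ess\,sup}|Y|$. Constants $C$ depend only on $\varphi$, $d$, $P$ and their subscripts. We work on the event
$$\mathcal E_n=\{|w_0|^2\le3,\ |U_0|^2\le3m\},$$
whose probability tends to one.

Let $\Phi_kv=\sum_iv_i\varphi(u_{i,k}\cdot z)$, with adjoint $\Phi_k^*$ for $\langle\cdot,\cdot\rangle$, and let $\rho_k=y-f_k$. Then GD reads
$$w_{k+1}=w_k+h\Phi_k^*\rho_k,\qquad c_{k+1}=c_k+h\langle\rho_k,1\rangle,\qquad u_{i,k+1}=u_{i,k}+hw_{i,k}\langle\rho_k,\psi(u_{i,k}\cdot z)z\rangle .$$
Since $\varphi$ is Lipschitz, we have
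$$\tau_k:=h(1+\|\Phi_k\|^2)\le Ch(m+|U_k|^2),\tag{1}$$
$$\sup_{|z|\le B}|(\Phi_k-\Phi_l)v|\le C|U_k-U_l||v|,\qquad |(\Phi_k-\Phi_l)^*\rho|\le C|U_k-U_l|\,\|\rho\|_1,\tag{2}$$
$$|U_{k+1}-U_k|\le Ch|w_k|\,\|\rho_k\|_1,\qquad|c_{k+1}-c_k|\le h\|\rho_k\|_1 .\tag{3}$$
With $\zeta_k=c_{k+1}-c_k+(\Phi_{k+1}-\Phi_k)w_{k+1}$, it follows that
$$\rho_{k+1}=(I-h\Phi_k\Phi_k^*)\rho_k-\zeta_k,\qquad\|\zeta_k\|_\infty\le Ch(1+|w_k||w_{k+1}|)\|\rho_k\|_1 .\tag{4}$$
For $v\in\mathbb R^m$, put $N_k(v)=|w_k-v|^2+c_k^2$. Expanding the squares and using $f_k=y-\rho_k$ gives
$$N_{k+1}(v)\le N_k(v)+2h\langle\rho_k,y-\Phi_kv\rangle-(2-\tau_k)h\|\rho_k\|^2 .\tag{5}$$
None of these estimates requires a differentiable loss.

**Lemma A.1.** *Fix $T\ge1$. On $\mathcal E_n$, for large $n$ and all $k$ with $kh\le T+2$, we have $\tau_k\le Chm$ and*
$$|w_k|^2+c_k^2+h\sum_{l<k}\|\rho_l\|^2\le CT,\qquad|U_k-U_0|\le CT\sqrt{kh},\tag{6}$$
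$$\|\rho_{k+1}\|^2\le(1+C_Th)\|\rho_k\|^2-h|\Phi_k^*\rho_k|^2 .\tag{7}$$
*Moreover, $h\sum_{kh\le T+1}|\Phi_0^*\rho_k|^2=O_P(1)$.*

**Proof.** Let $kh\le T+3$ and suppose that $\tau_l\le1/2$ for $l<k$. Sum (5) with $v=0$ and use $2\langle\rho,y\rangle\le\|\rho\|^2+\bar y^2$. This gives the first bound in (6). The second follows from (3) and the Cauchy–Schwarz inequality. By (1), $\tau_k\le Ch(m+C_T)\le1/2$ for large $n$, which closes the induction.

Since $h\|\Phi_k\|^2\le1$, we have $\|(I-h\Phi_k\Phi_k^*)\rho\|^2\le\|\rho\|^2-h|\Phi_k^*\rho|^2$. Together with (4), this gives (7). Finally, sum (7), use $\mathbb E\|\rho_0\|^2\le C$, and pass from $\Phi_k$ to $\Phi_0$ by (2). ∎

## Appendix B. Density of the Features

**Lemma B.1.** *Let $q$ have bounded variation on $(0,\infty)$ and not be constant almost everywhere. Let $\lambda$ be a finite signed measure on $(0,B]$. If $\int q(ts)\,d\lambda(s)$ is constant for almost all $t>0$, then $\lambda=0$.*

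**Proof.** Put $Q(v)=q(e^v)$ and let $\Lambda$ be the image of $\lambda$ under $s\mapsto-\log s$. Then $Q*\Lambda$ is constant, so $Q'*\Lambda=0$. As $Q'$ is a nonzero finite measure, its Fourier transform has no zero on some interval. On that interval, $\int e^{i\omega v}d\Lambda(v)$ vanishes.

The support of $\Lambda$ is bounded below. Hence this function of $\omega$ is holomorphic in the upper half-plane and continuous up to the real axis. By Schwarz reflection, it vanishes identically. ∎

Let $\mathcal F$ be the closed span in $L^2(P_X)$ of the functions $x\mapsto\varphi(a\cdot x)$, $a\in\mathbb R^d$. Let $\mathcal S$ consist of the functions
$$x\mapsto\int q(a)\psi(a\cdot x)\,d\nu(a),$$
where $q$ is bounded, measurable and compactly supported.

**Proposition B.2.** *If $\varphi$ has type 1, then $\mathcal F+\mathcal S+\mathbb R$ is dense in $L^2(P_X)$. If $\varphi$ has type 2, then $\mathcal F+\mathbb R$ is dense, and $\mathcal F=L^2(P_X)$ whenever $P(X=0)=0$.*

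**Proof.** Let $g\perp\mathcal F$ and $\mu=gP_X$. For a unit vector $\theta$, let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. For $E\subset(0,\infty)$, put $\mu_\theta^\pm(E)=\mu_\theta(E)\pm\mu_\theta(-E)$. Taking $a=\pm t\theta$ shows that $\int\varphi_{\rm e}(ts)\,d\mu_\theta^+(s)$ and $\int\varphi_{\rm o}(ts)\,d\mu_\theta^-(s)$ are constant in $t>0$. Thus, for almost all $t$,
$$\int\varphi_{\rm e}'(ts)\,s\,d\mu^+_\theta(s)=0,\qquad\int\varphi_{\rm o}'(ts)\,s\,d\mu^-_\theta(s)=0 .\tag{8}$$
For type 2, Lemma B.1 gives $\mu_\theta^+=\mu_\theta^-=0$.

For type 1, assume also that $g\perp\mathcal S$. Then $\int\psi(a\cdot x)\,d\mu(x)=0$ for almost all $a$. Taking even and odd parts, we get for almost all $\theta$ and $t>0$
$$\int\varphi_{\rm e}'(ts)\,d\mu^-_\theta(s)=0,\qquad\int\varphi_{\rm o}'(ts)\,d\mu^+_\theta(s)=-\psi(0)\mu_\theta(\{0\}) .\tag{9}$$
The curved part is paired with one of $\mu_\theta^\pm$ in (8) and with the other in (9). So again both vanish.

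In either case, $\mu_\theta=\mu(\mathbb R^d)\delta_0$ for almost all $\theta$. The Fourier transform of $\mu$ is therefore constant, and $\mu$ is a multiple of $\delta_0$. It is zero if $g\perp1$ or if $P(X=0)=0$. ∎

## Appendix C. Training Dynamics

Call a sequence of random functions $G=G_n$ *fast* if for every $\varepsilon>0$ there is a $C_\varepsilon$ such that, for large $n$ and with probability at least $1-\varepsilon$, some $\alpha\in\mathbb R^m$ satisfies
$$|\alpha|\le C_\varepsilon m^{-1/2},\qquad\|G-\Phi_0\alpha\|\le\varepsilon .$$
Finite linear combinations of fast sequences with $O_P(1)$ coefficients are fast.

**Lemma C.1.** *Every $g\in\mathcal F$ is fast. For every Borel set $A\subset\mathbb R^d$, the function*
$$F_A(x)=\sum_{i:\,a_{i,0}\in A}w_{i,0}\,\varphi(a_{i,0}\cdot x)$$
*is fast. If $G$ is fast and $T$ is fixed, then $h\sum_{kh\le T}|\langle\rho_k,G\rangle|=o_P(1)$.*

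**Proof.** Fix $a$ and $\delta>0$. With probability tending to one, at least a fixed positive fraction of the $a_{i,0}$ lie within distance $\delta$ of $a$. The average of their features is uniformly within $C\delta$ of $\varphi(a\cdot x)$, and its coefficient vector has norm $O(m^{-1/2})$. Thus $\varphi(a\cdot x)$ is fast. Linearity and Markov's inequality extend this to $\mathcal F$.

Partition $A\cap\{|a|\le L\}$ into finitely many cells $E$ of diameter at most $\delta$, and pick $a_E\in E$. The function
$$\sum_E\Big(\sum_{i:\,a_{i,0}\in E}w_{i,0}\Big)\varphi(a_E\cdot x)$$
has $O_P(1)$ coefficients, so it is fast. The $w_{i,0}$ are independent and centered. Hence its expected squared distance from $F_A$ is at most $C\delta^2+C\int_{|a|>L}(1+|a|^2)\,d\nu$, which can be made arbitrarily small.

The last claim follows from Lemma A.1 and $|\langle\rho_k,G\rangle|\le\varepsilon\|\rho_k\|+|\alpha||\Phi_0^*\rho_k|$. ∎

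The next proposition is the main step. Its point is that $C_g$ does not depend on $T$.

**Proposition C.2.** *Suppose that $\varphi$ has no corner at $0$ or that $P(X=0)=0$. For every $g\in\mathcal S$ there is a $C_g$ such that, for every fixed $T\ge1$ and $K=\lceil T/h\rceil$,*
$$h\sum_{k<K}\langle\rho_k,g\rangle\le C_g\sqrt T+o_P(1).$$

**Proof.** Write $g=\int q(a)\psi(a\cdot x)\,d\nu(a)$.

*(1) Partition the neurons.* Let $\operatorname{osc}_\delta(t)$ be the oscillation of $\psi$ on $(t-2B\delta,t+2B\delta)$, and put
$$\eta^2=\iint\operatorname{osc}_\delta(a\cdot x)^2\,d\nu(a)\,dP_X(x).$$
The function $\psi$ has countably many discontinuities. By the hypothesis, it is continuous at $a\cdot x$ for $(\nu\otimes P_X)$-almost all $(a,x)$. Hence $\eta\to0$ as $\delta\to0$.

Cover the support of $q$ by finitely many disjoint cubes $A$ of diameter at most $\delta$. In each, choose $a_A$ such that $\psi$ is continuous at $a_A\cdot x$ for $P_X$-almost all $x$. Put $\psi_A(x)=\psi(a_A\cdot x)$. Every coordinate of $x\psi_A(x)$ is an $L^2(P_X)$-limit of difference quotients of $a\mapsto\varphi(a\cdot x)$, so it lies in $\mathcal F$.

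With $I_A=\{i:a_{i,0}\in A\}$, define
$$\omega_{A,k}=\sum_{i\in I_A}w_{i,0}w_{i,k},\qquad\beta_{A,k}=\sum_{i\in I_A}w_{i,0}b_{i,k},\qquad s_{A,k}=\langle\rho_k,\psi_A\rangle,\qquad S_A=h\sum_{k<K}s_{A,k}.$$

*(2) Replace each derivative by $\psi_A$.* For $i\in I_A$, let $e_{i,k}$ be the empirical norm of
$$x\mapsto\sup\{|\psi(t)-\psi_A(x)|:\ t\text{ between }u_{i,0}\cdot z\text{ and }u_{i,k}\cdot z\}.$$
If $|u_{i,k}-u_{i,0}|\le\delta$, then $e_{i,k}\le\|\operatorname{osc}_\delta(a_{i,0}\cdot x)\|$. By (6), at most $C_T\delta^{-2}$ neurons violate this condition at a given step, and these have $e_{i,k}\le C$. Therefore
$$\max_{k\le K}\sum_A\sum_{i\in I_A}w_{i,0}^2e_{i,k}^2\le\sum_iw_{i,0}^2\|\operatorname{osc}_\delta(a_{i,0}\cdot x)\|^2+\frac{C_T}{\delta^2}\max_iw_{i,0}^2=2\eta^2+o_P(1).\tag{10}$$
Here we used that the first sum on the right has mean $2\eta^2$ and variance $O(1/m+1/n)$.

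Insert
$$\varphi(u_{i,k}\cdot z)=\varphi(a_{i,0}\cdot x)+\big((u_{i,k}-u_{i,0})\cdot z\big)\int_0^1\psi\big(((1-t)u_{i,0}+tu_{i,k})\cdot z\big)\,dt$$
into the update of $w_i$. Together with the update of $b_i$, this gives
$$\begin{aligned}\beta_{A,k+1}-\beta_{A,k}&=hs_{A,k}\omega_{A,k}+r_{A,k},\\ \omega_{A,k+1}-\omega_{A,k}&=hs_{A,k}\beta_{A,k}+h\langle\rho_k,F_A\rangle+h\sum_{i\in I_A}w_{i,0}(a_{i,k}-a_{i,0})\cdot\langle\rho_k,x\psi_A\rangle+r'_{A,k}.\end{aligned}$$
By the Cauchy–Schwarz inequality and (10), uniformly in $k<K$,
$$\sum_A(|r_{A,k}|+|r'_{A,k}|)\le Ch\|\rho_k\|\,(|w_k|+|U_k-U_0|)\,(\eta+o_P(1)).$$
By (6), the sum of these errors over $k<K$ is at most $C_T\eta+o_P(1)$. Also $|\sum_{I_A}w_{i,0}(a_{i,k}-a_{i,0})|\le C_T$. So by Lemma C.1, the terms containing $F_A$ and $x\psi_A$ have absolute sum $o_P(1)$.

*(3) Solve the reduced system.* We have shown that
$$(\omega_{A,k+1}\pm\beta_{A,k+1})=(1\pm hs_{A,k})(\omega_{A,k}\pm\beta_{A,k})+\text{error},$$
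where the absolute errors sum to at most $C_T\eta+o_P(1)$ over all $A$ and $k<K$. By (6), $h\sum_k|s_{A,k}|\le C_T$ and $h^2\sum_ks_{A,k}^2\le C_Th$. Hence all partial products of the factors $1\pm hs_{A,k}$ are bounded by $C_T$, and the full products equal $e^{\pm S_A}+o(1)$.

Now $\beta_{A,0}=0$ and $\omega_{A,0}=2\nu(A)+o_P(1)$. Averaging over the two signs and summing over $A$ gives
$$2\sum_A\nu(A)\cosh S_A\le\sum_A\omega_{A,K}+C_T\eta+o_P(1)\le C\sqrt T+C_T\eta+o_P(1),\tag{11}$$
because $\sum_A\omega_{A,K}\le|w_0||w_K|$.

*(4) Return to $g$.* With $q_A=\int_Aq\,d\nu$, the $L^2(P_X)$-distance between $g$ and $\sum_Aq_A\psi_A$ is at most $\eta\sup|q|$. Thus
$$h\sum_{k<K}\langle\rho_k,g\rangle\le\sup|q|\,\Big(\sum_A\nu(A)|S_A|+C_T\eta\Big)+o_P(1).$$
Use $|S_A|\le\cosh S_A$ and (11). Since $C_T$ does not depend on $\delta$, we may then let $\delta\to0$. ∎

**Proposition C.3.** *In the setting of Theorem 5, put $r_n=1$ in cases (a) and (b), and $r_n=m^{-1/2}$ in case (c). For every $\varepsilon\in(0,1)$ there is a constant $H$ such that, for large $n$ and with probability at least $1-2\varepsilon$, some checkpoint $k$ satisfies $R_D(f_k)\le R_P^*+C\varepsilon$ and*
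$$W_k\in\mathcal W_n:=\{W:\ |w|,\,|c|,\,|U-U_0|\le H,\ \ |w-w_0|\le Hr_n\}.$$

**Proof.** *Cases (a) and (b).* By Proposition B.2, there is a $g=g_1+g_2+c^*$ with $g_1\in\mathcal F$, $g_2\in\mathcal S$, $c^*\in\mathbb R$ and $R_P(g)\le R_P^*+\varepsilon$. For type 2, we take $g_2=0$. Let $K=\lceil T/h\rceil$. Lemma C.1, Proposition C.2 and $h\sum_{k<K}\langle\rho_k,1\rangle=c_K$ give
$$h\sum_{k<K}\langle\rho_k,g\rangle\le C_g\sqrt T+o_P(1).$$
Sum (5) with $v=0$, using $2\langle\rho,y\rangle\le\|\rho\|^2+\|y-g\|^2+2\langle\rho,g\rangle$. We obtain
$$(1-o(1))\min_{k<K}\|\rho_k\|^2\le\|y-g\|^2+\frac{3+2C_g\sqrt T}{T}+o_P(1).$$
Fix $T$ so that the fraction is at most $\varepsilon$, and note that $\|y-g\|^2\to2R_P(g)$ in probability. The minimizing index $k$ is followed by a checkpoint $k'$ with $(k'-k)h\le1/n+h$. By (7), $\|\rho_{k'}\|^2\le(1+o(1))\|\rho_k\|^2$. By (6), $W_{k'}\in\mathcal W_n$ for a suitable $H$.

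*Case (c).* Since $f_0=F_{\mathbb R^d}$, Proposition B.2 and Lemma C.1 show that $f^*-f_0$ is fast. Take the corresponding $\alpha$ and $C_\varepsilon$, and put $v=w_0+\alpha$. Fix a positive integer $j\ge C_\varepsilon^2/\varepsilon$ and consider the checkpoint $K=\lceil j/(mh)\rceil$. For large $n$, we have $j/m\le Kh\le(j+1)/m$. By (2) and (6),
$$\max_{k\le K}\|y-\Phi_kv\|\le\|y-f^*\|+\varepsilon+o(1)=:e .$$
Summing (5) gives
$$N_K(v)+(1-o(1))\,h\sum_{k<K}\|\rho_k\|^2\le|\alpha|^2+Khe^2\le Kh(\varepsilon+e^2).$$
Hence $|w_K-w_0|=O(m^{-1/2})$, and some $k<K$ satisfies $\|\rho_k\|^2\le\varepsilon+e^2+o(1)$. By (7), the same bound holds at $K$. Finally, $\|y-f^*\|^2\to2R_P^*$ in probability, and (6) gives the other conditions in $\mathcal W_n$. ∎

## Appendix D. Stochastic Proofs

**Lemma D.1.** *Let $\sigma=3/d$. For every large $N$, there are a space $V$ of functions on $\{|x|\le B\}$, containing the constants and of dimension at most $N$, and functions $p(a,\cdot)\in V$ such that*
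$$\sup_{|x|\le B}\int\big(\varphi(a\cdot x)-p(a,x)\big)^2d\nu(a)\le C_\sigma N^{-\sigma}.$$
*If $\varphi$ is smooth as in Theorem 5(b), this holds for every $\sigma>0$.*

**Proof.** On a cell of diameter at most $\Delta$ containing $x_0$, use $p(a,x)=\varphi(a\cdot x_0)+\psi(a\cdot x_0)\,a\cdot(x-x_0)$. The error is at most
$$|a|\Delta\cdot|\varphi''|\big([a\cdot x_0-|a|\Delta,\ a\cdot x_0+|a|\Delta]\big).$$
For a unit vector $\theta$ and all $t\in\mathbb R$, $s>0$, we have $\int|a|^2\,\mathbf 1\{|a\cdot\theta-t|\le s|a|\}\,d\nu(a)\le Cs$. Indeed, the part of this set with $j-1\le|a|<j$ has volume at most $Csj^d$, and the density of $\nu$ has Gaussian decay. Since $|\varphi''|$ is finite, Fubini's theorem bounds the mean squared error by
$$C\Delta^2\min\{1,\Delta/|x_0|\}.$$

Let $\delta\in(0,1)$. For each $j\ge0$ with $2^{-j}\ge\delta^{3/2}$, divide the shell $B2^{-j-1}<|x|\le B2^{-j}$ into at most $C(2^{-2j/3}/\delta)^d$ cells of diameter at most $\delta2^{-j/3}$. The remaining ball has radius at most $B\delta^{3/2}$ and forms one more cell. There are $O(\delta^{-d})$ cells, and the mean squared error is $O(\delta^3)$ on each. Take for $V$ the functions that are affine on every cell.

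In the smooth case, use Taylor polynomials of degree $s-1$ on a uniform grid of mesh $\delta$. The dimension is at most $C_s\delta^{-d}$ and the mean squared error is at most $C_s\delta^{2s}$, for any integer $s\ge1$. ∎

We use Sudakov's inequality (Vershynin, 2018, Section 7.4) in the following form. Let $\mathcal H\subset\mathbb R^n$ and $\mathcal G(\mathcal H)=\mathbb E\sup_{g\in\mathcal H}\langle\xi,g\rangle$, where $\xi$ is a standard Gaussian vector. Then $\mathcal H$ has a $\delta$-net for $\|\cdot\|$ with at most $\exp(Cn\,\mathcal G(\mathcal H)^2/\delta^2)$ elements.

**Proposition D.2.** *Let $\sigma$ be as in Lemma D.1, let $mr_n^2=o(n^{1+\sigma})$, and put $\bar M=\bar y+1$. Then*
$$\sup_{W\in\mathcal W_n}\big|R_D([f_W]_{\bar M})-R_P([f_W]_{\bar M})\big|=o_P(1).$$

**Proof.** Choose $N\to\infty$ with $N=o(n)$ and $mr_n^2N^{-\sigma}=o(n)$. By Lemma D.1, we can write $f_W=f_0+p+g_1+g_2$, where $p\in V$ and
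$$g_1=\sum_i(w_i-w_{i,0})\big(\varphi(a_{i,0}\cdot x)-p(a_{i,0},x)\big),\qquad g_2=\sum_iw_i\big(\varphi(u_i\cdot z)-\varphi(u_{i,0}\cdot z)\big).$$
By the Cauchy–Schwarz inequality, the set of all $g_1$ has $\mathbb E\,\mathcal G\le C_\sigma Hr_n(mN^{-\sigma}/n)^{1/2}\to0$.

For $g_2$, write each difference as an integral of $\psi$. This gives
$$\langle\xi,g_2\rangle\le H^2\sup_u|\langle\xi,z\,\psi(u\cdot z)\rangle|\le CH^2\max_E|\langle\xi,z\mathbf 1_E\rangle|,$$
where $E$ ranges over the half-spaces of $\mathbb R^d$. The second inequality is summation by parts along the sorted values $u\cdot z_j$, using that $\psi$ has bounded variation. Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the sample. So the set of all $g_2$ has $\mathcal G\le CH^2\sqrt{\log n/n}$.

Fix $\delta\in(0,1)$. By Sudakov's inequality, the functions $f_0+g_1+g_2$ have a $\delta$-net of size $e^{o_P(n)}$. For a fixed element $g$ of this net, round the values of $[g+p]_{\bar M}$ down to multiples of $\delta$. The result is determined by at most $Cn/\delta$ affine inequalities in $p\in V$. By the usual count for hyperplane arrangements, there are at most $(Cn/(\delta N))^N=e^{o(n)}$ possible results.

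The clipped networks therefore have a $2\delta$-net of size $e^{o_P(n)}$. Given $W_0$, the set $\mathcal W_n$ does not depend on $D$, and the loss is bounded and Lipschitz on the clipped range. Symmetrization and the maximal inequality for finite classes bound the expected supremum by $C\delta+o(1)$. Let $\delta\to0$. ∎

**Proof of Theorem 5.** In each of the three cases, $mr_n^2=o(n^{1+\sigma})$ for an admissible $\sigma$. With probability tending to one, $\bar y\le M\le\bar M$. Clipping at a level of at least $\bar y$ cannot increase the loss. The checkpoint from Proposition C.3 therefore satisfies
$$R_P([f_k]_M)\le R_P([f_k]_{\bar M})\le R_D(f_k)+o_P(1)\le R_P^*+C\varepsilon+o_P(1).$$
There are at most $2n^2$ checkpoints, and all clipped candidates are bounded by $\bar M$. By Hoeffding's inequality, their validation risks are uniformly within $o_P(1)$ of their population risks. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

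## Appendix E. Inconsistency Proofs

We first show that an $\ell^1$ lower bound at initialization keeps the hidden layer almost fixed for all time.

**Proposition E.1.** *Let $\kappa=\kappa_n$ satisfy $\kappa/\log n\to\infty$, and let $1\le b\le C\sqrt{\log n}$. Suppose that $\mathcal E_n$ holds, that $\|\rho_0\|_\infty\le b$, and that*
$$|\Phi_0^*\rho|\ge\kappa\|\rho\|_1\qquad\text{for all }\rho\in\mathbb R^n .\tag{12}$$
*If $n$ is large, then $|w_k|\le3$ and $|U_k-U_0|+|c_k|\le C/\kappa$ for all $k$. Moreover, $\rho_k\to0$ as $k\to\infty$.*

**Proof.** By (12), $\Phi_0\Phi_0^*$ is invertible. Let $\alpha=\Phi_0^*\lambda$ solve $\Phi_0\alpha=\rho_0$. Then $|\alpha|^2=\langle\lambda,\rho_0\rangle\le b|\alpha|/\kappa$, so $|\alpha|\le b/\kappa$. The vector $v=w_0+\alpha$ satisfies $\Phi_0v=y$ and $|v|\le3$. Taking $\rho=1$ in (12) shows that $\kappa\le\|\Phi_0\|$, and hence $h\kappa^2\le1$.

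Put $g_k=|\Phi_k^*\rho_k|$ and $\ell_K=h\sum_{k<K}g_k$. We prove by induction on $K$ that
$$\ell_K\le1,\qquad g_k\ge\tfrac\kappa2\|\rho_k\|_1\quad(k<K).\tag{13}$$
This is trivial for $K=0$. Assume it for $K$.

*(1) Displacement.* For $k\le K$, we have $|w_k|\le3$ and $h\sum_{l<k}\|\rho_l\|_1\le2/\kappa$. By (3), $|U_k-U_0|+|c_k|\le C/\kappa$. Then (1) gives $\tau_k\le1/2$, while (2) and (12) give $g_K\ge\frac\kappa2\|\rho_K\|_1$.

*(2) Descent.* For $k<K$, expanding (4) gives
$$\|\rho_{k+1}\|^2\le\|\rho_k\|^2-2hg_k^2+2h\tau_kg_k^2+Ch\|\rho_k\|_1^2\le\|\rho_k\|^2-\tfrac h2g_k^2 .\tag{14}$$
Moreover, $\|y-\Phi_kv\|_\infty\le C/\kappa$ by (2). Summing (5) therefore gives
$$h\sum_{k<K}\|\rho_k\|^2\le Cb^2/\kappa^2 .\tag{15}$$

*(3) Path length.* Summation by parts in (14), together with (15), shows that
$$\sum_{k<K}(\kappa^{-2}+kh)\,hg_k^2\le2\kappa^{-2}\|\rho_0\|^2+2h\sum_{k<K}\|\rho_k\|^2\le Cb^2/\kappa^2 .$$
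Let $k_*=\lceil n/(h\kappa^2)\rceil$. We have $\sum_{k<k_*}h/(\kappa^{-2}+kh)\le1+\log(1+n)$. By the Cauchy–Schwarz inequality, the indices $k<k_*$ contribute at most $Cb\sqrt{\log n}/\kappa$ to $\ell_K$.

If $K>k_*$, then (14) and (15) give $\|\rho_{k_*}\|^2\le Cb^2/n$. Since $\|\rho\|\le\sqrt n\|\rho\|_1$, inequalities (13) and (14) imply
$$\|\rho_k\|-\|\rho_{k+1}\|\ge\frac{\kappa}{8\sqrt n}\,hg_k\qquad(k<K).$$
So the indices $k_*\le k<K$ contribute at most $Cb/\kappa$.

Finally, $hg_K\le\sqrt h\,\|\rho_K\|\le b/\kappa$. Altogether, $\ell_{K+1}\le C\log n/\kappa\le1$ for large $n$, with $C$ independent of $K$. This closes the induction. Now (13) and (14) give $\|\rho_{k+1}\|^2\le(1-h\kappa^2/(8n))\|\rho_k\|^2$ for all $k$. ∎

**Proposition E.2.** *Let $\varphi$ have type 1, with curved part $\chi$. There are a ball $\mathbb B$ as in Theorem 7 and numbers $L_n,\Gamma_n\ge1$ with the following property. If $\xi_1,\dots,\xi_n$ are independent and uniform on $\mathbb B$, then with probability tending to one,*
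$$Q(\lambda):=\int_{|a|\le L_n}\Big(\sum_j\lambda_j\chi(a\cdot\xi_j)\Big)^2d\nu(a)\ \ge\ \frac1{\Gamma_n}\Big(\sum_j|\lambda_j|\Big)^2\qquad\text{for all }\lambda\in\mathbb R^n.\tag{16}$$
*If $\varphi$ is hard, one can take $L_n$ constant and $\Gamma_n=n^\gamma$ for any $\gamma>\gamma_d$.*

**Proof.** For general $\varphi$, take the radius $1/4$. Almost surely, there is a unit vector $\theta$ for which the numbers $\theta\cdot\xi_j$ are positive and distinct. If $\sum_j\lambda_j\chi(t\theta\cdot\xi_j)=0$ for all $t>0$, then differentiation and Lemma B.1 give $\lambda=0$. So the continuous functions $a\mapsto\chi(a\cdot\xi_j)$ are linearly independent on $\mathbb R^d$, and hence on some ball. Thus (16) holds with finite random constants. Choose $L_n$ and $\Gamma_n$ to exceed them with probability at least $1-1/n$.

Now let $\varphi$ be hard, and fix $\varepsilon\in(0,1)$. Constants may depend on $\varepsilon$.

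*(1) Reduce to a Fourier integral.* The function $\chi$ has a corner at some $t_0>0$. Put $Z(v)=\chi(t_0e^v)$, and choose $\eta>0$ such that $0$ is the only breakpoint of $Z$ in $(-2\eta,2\eta)$. Let $l\ge1$ bound the degrees of the polynomial pieces. The operator $\mathcal L=\prod_{i=0}^l(\partial-i)$ annihilates both pieces of $Z$. Since $Z$ is continuous and $Z'$ jumps at $0$, we have
$$\mathcal LZ=q(\partial)\delta_0\quad\text{on }(-2\eta,2\eta),$$
where $q$ is a polynomial of degree exactly $l-1$.

Choose $\mathbb B$ and an open spherical cap $\Theta$ around $e_1$ so small that $|\log(\theta\cdot\xi)|<\eta/2$ for $\theta\in\Theta$ and $\xi\in\mathbb B$. For $d=1$, take $\Theta=\{1\}$. For $|v|<\eta$, put
$$G_\theta(v)=\sum_j\lambda_j\chi(t_0e^{-v}\theta\cdot\xi_j)=\sum_j\lambda_jZ(\log(\theta\cdot\xi_j)-v).$$
Given a Schwartz function $p$ on $\mathbb R$, solve $q(\partial)\tilde p(v)=p(e^v)$ with zero Cauchy data at $0$. Then multiply $\tilde p$ by a fixed smooth cutoff that is supported in $(-\eta,\eta)$ and equals one on $[-\eta/2,\eta/2]$. The Sobolev norms satisfy $\|\tilde p\|_{H^{l+1}}\le C\|p\|_{H^2}$. Therefore
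$$\Big|\sum_j\lambda_jp(\theta\cdot\xi_j)\Big|=\Big|\int G_\theta\,\mathcal L\tilde p\,dv\Big|\le C\|G_\theta\|_{L^2(-\eta,\eta)}\|p\|_{H^2}.$$
Write $\hat\mu(\omega)=\sum_j\lambda_je^{i\omega\cdot\xi_j}$. By duality,
$$\int_{\mathbb R}|\hat\mu(s\theta)|^2(1+s^2)^{-2}\,ds\le C\|G_\theta\|^2_{L^2(-\eta,\eta)}.$$
In the coordinates $a=t_0e^{-v}\theta$, the density of $\nu$ is bounded below. Take $L_n=1+t_0e^\eta$ and integrate over $\Theta$ to obtain
$$\int_{\mathcal C}|\hat\mu(\omega)|^2|\omega|^{-d-3}\,d\omega\le CQ(\lambda),\qquad\mathcal C=\{s\theta:s>1,\ \theta\in\Theta\}.\tag{17}$$

*(2) Bound the spacings.* Let $r_j\le r'_j$ be the distances from $\xi_j$ to its nearest and second nearest neighbors. Put $\bar r_j=\min\{1,n^{1/d}r_j\}$, and define $\bar r'_j$ in the same way. A union bound over the neighbors gives
$$\mathbb P(\bar r_j\le s,\ \bar r_j'\le t)\le Cs^dt^d\qquad(0<s\le t\le1).$$
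In particular, with probability tending to one, all $\bar r_j$ are at least $s_0=n^{-(1+\varepsilon)/d}$. Then all $r_j$ are at least $n^{-3}$.

Split $\mathbb E[\bar r_j^{-2}(\bar r'_j)^{-1};\,\bar r_j\ge s_0]$ into $O(\log^2n)$ dyadic ranges $\bar r_j\asymp s$, $\bar r_j'\asymp t$. Each contributes at most $Cs^{d-2}t^{d-1}$. This is bounded for $d\ge2$ and is at most $Cn^{1+\varepsilon}$ for $d=1$. By Markov's inequality, with probability tending to one,
$$\sum_jr_j^{-2}(r_j')^{-1}\le n^{\gamma_d+2\varepsilon}.\tag{18}$$

*(3) Construct a test function.* Fix $\Psi(x)=\int e^{i\omega\cdot x}\hat\Psi(\omega)\,d\omega$ with $\hat\Psi\in C_c^\infty(\mathcal C)$ and $\Psi(0)=1$. Let $A_j$ be the affine function with gradient of length $1/r_j$ that equals one at $\xi_j$ and zero at its nearest neighbor. Put
$$s_j=n^{-\varepsilon}r_j',\qquad p_j(x)=A_j(x)\,\Psi\Big(\frac{x-\xi_j}{s_j}\Big),\qquad p=\sum_j\operatorname{sgn}(\lambda_j)\,p_j .$$
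Since $s_j\le1$, the spectrum of $p$ lies in $\mathcal C$.

The function $p_j$ equals one at $\xi_j$ and zero at the nearest neighbor. At every other sample, $|A_j|\le2n^3$ and the argument of $\Psi$ has length at least $n^\varepsilon$. Hence $|p_j|\le n^{-2}$ there for large $n$. It follows that $|\sum_j\lambda_jp(\xi_j)|\ge\frac12\sum_j|\lambda_j|$. Let $\mathcal D$ be the Fourier multiplier $|\omega|^{(d+3)/2}$. The Cauchy–Schwarz inequality, Plancherel's theorem and (17) give
$$\Big(\sum_j|\lambda_j|\Big)^2\le CQ(\lambda)\,\|\mathcal Dp\|^2_{L^2(\mathbb R^d)}.\tag{19}$$

*(4) Estimate its norm.* Since $\hat\Psi$ vanishes near zero, $\mathcal D\Psi$ and $\mathcal D(x\Psi)$ are Schwartz functions. By scaling,
$$\|\mathcal Dp_j\|_{L^2}^2\le Cs_j^{-3}(1+s_j/r_j)^2\le Cn^{3\varepsilon}r_j^{-2}(r_j')^{-1}.$$
Outside the open ball $B_j$ of radius $r'_j/2$ around $\xi_j$, the same bound holds with an extra factor $1/n$.

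No point lies in three of the balls $B_j$. Otherwise, the center with the largest $r_j'$ would have two neighbors at distance less than $r_j'$. Split each $\mathcal Dp_j$ into its parts inside and outside $B_j$. Use the bounded overlap for the inner parts and the Cauchy–Schwarz inequality for the outer parts. With (18), this gives $\|\mathcal Dp\|_{L^2}^2\le Cn^{\gamma_d+5\varepsilon}$. Insert this into (19) and choose $\varepsilon<(\gamma-\gamma_d)/5$. ∎

We also need the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_m$ be independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $\Lambda$. Then $\sum_iX_i\succeq\frac m2I$ with probability at least $1-ne^{-m/(8\Lambda)}$.

**Proof of Theorem 7.** Take $\mathbb B$, $L_n$ and $\Gamma_n$ from Proposition E.2, and put $m_n^*=L_n^2\Gamma_n\log^3n$. If $\varphi$ is hard and $\gamma>\gamma_d$, apply that proposition with an exponent strictly between $\gamma_d$ and $\gamma$. Then $m_n^*\le n^\gamma$ for large $n$.

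*(1) Verify the hypotheses of Proposition E.1.* Write $x_j=\pm\xi_j$ with $\xi_j\in\mathbb B$, and condition on a sample satisfying (16). Put
$$v(a)=\mathbf 1\{|a|\le L_n\}\,(\varphi(a\cdot x_j))_{j\le n},\qquad\Sigma=\int v(a)v(a)^\top d\nu(a).$$
Even and odd functions of $a$ are orthogonal in $L^2(\nu)$. Moreover, $\chi(a\cdot x_j)=\pm\chi(a\cdot\xi_j)$ with a sign that does not depend on $a$. Hence (16) gives
$$\lambda^\top\Sigma\lambda\ge\Gamma_n^{-1}\Big(\sum_j|\lambda_j|\Big)^2,\qquad\text{and so}\qquad v(a)^\top\Sigma^{-1}v(a)=\sup_{\lambda\ne0}\frac{(\lambda\cdot v(a))^2}{\lambda^\top\Sigma\lambda}\le CL_n^2\Gamma_n .$$
Apply the matrix Chernoff bound to $X_i=\Sigma^{-1/2}v(a_{i,0})v(a_{i,0})^\top\Sigma^{-1/2}$. With probability tending to one, all $\rho\in\mathbb R^n$ satisfy
$$|\Phi_0^*\rho|^2\ge\frac1{n^2}\sum_i(\rho\cdot v(a_{i,0}))^2\ge\frac m{2n^2}\,\rho^\top\Sigma\rho\ge\frac m{2\Gamma_n}\|\rho\|_1^2 .$$
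This is (12) with $\kappa^2=m/(2\Gamma_n)\ge\frac12\log^3n$.

Given the sample and $U_0$ with $|U_0|^2\le3m$, each $f_0(x_j)$ is a centered Gaussian of bounded variance. Thus $\|\rho_0\|_\infty\le C\sqrt{\log n}$ with probability tending to one. Proposition E.1 now gives (i). By (2), it also gives
$$\sup_{k\ge0}\ \sup_{x\in\mathbb B\cup(-\mathbb B)}|f_k(x)-(\Phi_0w_k)(x)|\le C/\kappa\to0 .\tag{20}$$

*(2) Use the missing parity.* Let $s=1$ if $\chi=\varphi_{\rm o}$, and $s=-1$ if $\chi=\varphi_{\rm e}$. For any $F=\Phi_0w$, the function $F(x)+sF(-x)$ involves only the part of $\varphi$ that is not curved. It is therefore affine along every open ray from the origin. In contrast,
$$f^*(x)+sf^*(-x)=|x|^2\qquad(x\in\mathbb B).$$

An affine function of $r$ is within $\delta$ of $r^2$ on a set of length at most $4\sqrt\delta$. By integration in polar coordinates, there is a $\delta\in(0,1)$, depending only on $\mathbb B$, such that
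$$\big|F(x)+sF(-x)-|x|^2\big|>\delta$$
on at least half of $\mathbb B$, for every $w$. Hence $|F-f^*|>\delta/2$ on a set of $P_X$-measure at least $1/4$.

Apply this with $w=w_k$. By (20), for large $n$ and every $k$, we have $|f_k-f^*|>\delta/4$ on such a set. With probability tending to one, $M\ge\bar y+1/2$, and then the same inequality holds for $[f_k]_M$. This proves (ii) with $\varepsilon_0=\delta^2/128$. ∎

## References

- R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.
- L. Carvalho, J. L. Costa, J. Mourão, and G. Oliveira. The positivity of the neural tangent kernel. arXiv:2404.12928, 2024.
- S. Drews and M. Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2208.14283, 2022.
- C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021.
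- M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. *ICCV*, 2015.
- D. Holzmüller and M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
- D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 23(181):1–82, 2022.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4(2):251–257, 1991.
- Z. Ji, J. D. Li, and M. Telgarsky. Early-stopped neural networks are consistent. *NeurIPS*, 2021.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.
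- G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.
- A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- J. Sohl-Dickstein, R. Novak, S. S. Schoenholz, and J. Lee. On the infinite width limit of neural networks with a standard parameterization. arXiv:2001.07301, 2020.
- M. Theiss, L. Braun, A. M. Saxe, and E. Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
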